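# Discovering Hidden Leontief Systems with Positive Demands and Hidden Generalized Transshipment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Algorithms for Leontief substitution systems require a coefficient matrix with at most one positive component in each column, and a nonnegative right-hand side. Row operations destroy this form without changing the problem. In 1978, Dantzig and Veinott showed how to recover it for bounded systems. We prove three results on recovering it in general. 1) One can decide in polynomial time whether a system, bounded or not, is row-equivalent to a Leontief system with positive demands, and the answer depends only on the supports of its basic feasible solutions. 2) One can decide in polynomial time whether a system is row-equivalent to one with nonnegative demands and at most one positive and one negative component per column, that is, to a generalized transshipment problem with demands of fixed sign. No nondegeneracy or connectivity is assumed. 3) If $q$ negative components per column are allowed, the problem is strongly NP-complete for every fixed $q\ge2$. So is the recognition of the class solved by Adler and Cosares. The case of unrestricted columns together with zero demands remains open.

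**Keywords:** Linear programming, network flow, pre-Leontief and Leontief matrices, hidden structure, NP-completeness

## 1. Introduction

This paper studies which linear programs are Leontief programs in disguise. A matrix is *pre-Leontief* if no column has two positive components. A pre-Leontief matrix $A$ is *Leontief* if $Ax>0$ for some $x\ge0$ (Veinott [19]).

Adler and Cosares [1] gave a strongly polynomial algorithm for minimizing $c^\top x$ subject to $Ax=b$, $x\ge0$, when $b\ge0$ and

**(A1)** $A$ is pre-Leontief and has at most two nonzero components per column.

Nakayama, Anazawa and Iwaki [14] gave a flow-based algorithm for columns with two nonzero components of opposite signs. They reduced to that case the generalized transshipment problem, in which a column may also have a single nonzero component. Strongly polynomial algorithms have since been obtained for two nonzero components per column and arbitrary $b$ [7], and announced for all linear programs [15]. The special algorithms are far simpler, but they apply only if the equations happen to be written in the right basis.

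The search for that basis has two histories. Dantzig and Veinott [8] discovered hidden *totally* Leontief systems, which are the bounded ones, by solving about $m+1$ linear programs. Provan and Billera [16] characterized the face structure of nondegenerate bounded systems, and Klaus [12] studied the related hidden Z-property of block matrices. On the network side, Bixby and Cunningham [3] recognized hidden pure networks, building on the theory of Tutte [18]. For networks with gains, algorithms have been published for special classes [6, 13], and finding a largest embedded generalized network is NP-complete [4]. The underlying frame matroids [20, 10] cannot be recognized with polynomially many rank evaluations [5]. These network results place no condition on the right-hand side.

Let us state the problem. Throughout, $A\in\mathbb Q^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$, and $b\in\mathbb Q^m$. For $q\in\{1,2,\dots,\infty\}$, consider:

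$\mathbf H_q$: Find a nonsingular $T$ such that $Tb\ge0$ and each column of $TA$ has at most one positive and at most $q$ negative components, or decide that none exists.

Suppose that each column is given at most one of $m$ colors. We call a basis *rainbow* if it contains every color.

**Theorem 1.1.** *The following are equivalent.*

(i) *There is a nonsingular $T$ such that $TA$ is Leontief and $Tb>0$.*

(ii) *The system $Ax=b$, $x\ge0$ is feasible, its basic feasible solutions are nondegenerate, and some coloring makes every feasible basis rainbow.*

*One can decide (i), and find $T$, by solving $O(mn)$ linear programs, and hence in polynomial time.*

**Theorem 1.2.** *Problem $\mathbf H_1$ is solvable in polynomial time for every $A$ and $b$.*

**Theorem 1.3.** *For each fixed integer $q\ge2$, the decision version of $\mathbf H_q$ is strongly NP-complete, even if $A$ is a Leontief $\{0,\pm1\}$-matrix and $b>0$. This remains true if we require $Tb>0$, or at most $q$ nonzero components per column, or both. In particular, it is strongly NP-complete to decide whether (A1) and $b\ge0$ can be achieved by row operations.*

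Thus $\mathbf H_q$ is classified for every finite $q$, and the boundary runs between the transshipment problems of [14] and the class of [1]. With positive demands, the tractable cases are $q=1$ and, for feasible systems, $q=\infty$. (For $q=1$, apply Theorem 1.1 to $(A\ \ {-A})$.)

After preliminaries in Section 2, we proceed as follows.

(i) Section 3 proves Theorem 1.1 by learning the colors from ratio tests, and then proves Theorem 1.3.

(ii) Section 4 embeds $\mathbf H_1$ in a class of problems closed under the elimination of a row. This yields an exact projection onto a subspace.

(iii) Section 5 combines the projection with Section 3 when $b\neq0$, and with 2-satisfiability when $b=0$, to prove Theorem 1.2.

Section 6 gives concluding remarks.

## 2. Preliminaries

### 2.1. Frames

All vector spaces are over $\mathbb Q$. A *frame* of a space $V$ is a basis $B=(p_v)$. Its indices are *vertices*, and its coordinate functionals $y_v$ are *rows*. Choosing $T$ amounts to choosing a frame of $\mathbb Q^m$. We ignore positive rescalings of the $p_v$, and put
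$$K(B):=\sum_v\mathbb Q_+p_v,\qquad R(B):=\bigcup_v\mathbb Q_+p_v .$$
A subspace is *coordinate* if it is spanned by part of $B$. An *axis* is a coordinate line.

**Lemma 2.1.** *For every frame and every finite list of vectors, there is a frame of size polynomial in that of the list in which these vectors have the same coordinate signs.*

*Proof.* The functionals with a given sign pattern on the list form the relative interior of a polyhedral cone. By the standard size bounds [17], this set contains points of polynomial size that span its linear hull. Replace the rows one at a time by such points, keeping them independent. □

### 2.2. Arcs and graphs

Given a frame, an *arc* is a vector with at most one positive and at most one negative coordinate. Its *ends* are the vertices at which it is nonzero. It is a *link* if it has two ends and a *half-edge* if it has one. So a set of nonzero arcs is a graph.

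Let $H$ be a connected set of arcs. A spanning tree of $H$ is annihilated by a combination $\sum\sigma_vy_v$ of the rows at its vertices. This combination is unique up to a scalar, and we may take all $\sigma_v>0$. There are two possibilities (see Zaslavsky [20]).

- The combination annihilates all of $H$. Then $H$ is *balanced*. After scaling, it is the incidence matrix of a digraph, so its circuits (minimal dependent sets) are its cycles.
- Otherwise $H$ is *full*. It spans the coordinate subspace on its vertices.

**Lemma 2.2.** *Let $e$ be an arc with an end $v$, and let $B/e$ be the image of $B\setminus\{p_v\}$ in $V/\mathbb Qe$. The quotient map sends $R(B)$ to $R(B/e)$, $K(B)$ to $K(B/e)$, arcs to arcs, and coordinate subspaces to coordinate subspaces.*

*Proof.* The image of $p_v$ is zero or a positive multiple of a member of $B/e$. □

A set of vectors is *indecomposable* in $V$ if it spans $V$ and is not contained in $V_1\cup V_2$ for any nontrivial direct sum $V=V_1\oplus V_2$.

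Suppose that the columns lie in such a union. Solutions of $\mathbf H_1$ for the two summands combine into a solution for $V$. Conversely, a solution for $V$ gives one for $V_1$ by applying Lemma 2.2 to columns spanning $V_2$. Hence, for $\mathbf H_1$, we may assume that the columns are indecomposable, nonzero and pairwise nonparallel, and that $m\ge2$.

## 3. Hidden Leontief Systems

### 3.1. Positive demands

The following algorithm takes a feasible system. As in [8], it solves linear programs with one objective for each row. **If it meets a degenerate basic feasible solution at any point, it stops and returns that solution.**

**FindLeontiefForm**$(A,b)$

**(Output)** Functionals $z_1,\dots,z_m$, a degenerate basic feasible solution, or "no".

**(S1)** Find a feasible basis and label its columns $1,\dots,m$.

**(S2)** For each $u=1,\dots,m$, do (S2.1) and (S2.2).

**(S2.1)** Using only labeled columns, minimize the sum of the variables labeled $u$ subject to $Ax=b$, $x\ge0$. Let $J_u$ be the basis of an optimal basic solution. If $J_u$ misses a label, stop with "no". Let $z_u$ be the functional equal to $1$ on the column of $J_u$ labeled $u$ and to $0$ on its other columns.

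**(S2.2)** If $A_{J_u}^{-1}a_j$ has a positive component for some unlabeled $j$, pivot $a_j$ into $J_u$ by the ratio test. Give $j$ the label of the leaving column, and restart (S2).

**(S3)** Return $z_1,\dots,z_m$.

**Proposition 3.1.**

(i) *If functionals are returned, they are the rows of a nonsingular $T$ such that $TA$ is Leontief and $Tb>0$.*

(ii) *Suppose that some coloring makes every nondegenerate feasible basis rainbow. Then the answer is not "no". Moreover, after renaming the colors, a returned $z_u$ is positive only on columns of color $u$.*

(iii) *If $TA$ is pre-Leontief and $Tb\ge0$, then coloring each column by the row of its positive component gives a coloring as in (ii).*

*Proof.* (i) Since $J_u$ is optimal and nondegenerate, $z_u$ is the optimal dual solution. Hence $z_u(b)>0$, and $z_u(a_j)\le0$ whenever $j$ has a label other than $u$. If $j$ is unlabeled at the end, then $A_{J_u}^{-1}a_j\le0$, so again $z_u(a_j)\le0$. Thus $TA$ is pre-Leontief.

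Let $J$ be the initial basis and $x_J>0$ its solution. The matrix $TA_J\operatorname{diag}(x_J)$ has nonpositive off-diagonal entries and positive row sums. It is strictly diagonally dominant, so $T$ is nonsingular. Finally, $TA$ is Leontief because $TA_Jx_J>0$.

(ii) Name the colors after the initial labels. A pivot between two rainbow bases exchanges columns of equal color. Hence labels always agree with colors, and the claim follows from the proof of (i).

(iii) Let $J$ be a nondegenerate feasible basis. Each row of $TA_J$ is nonzero and has a nonnegative product with $x_J>0$, so it has a positive entry. The $m$ columns have at most one positive entry each, so $J$ is rainbow. □

*Proof of Theorem 1.1.* Assume (i). A Leontief system with nonnegative demands is feasible ([19]; [14], Proposition 2.4). Since $Tb>0$, every feasible solution uses a column that is positive in each row, and so has at least $m$ positive components. Proposition 3.1(iii) now gives (ii).

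Under (ii), the algorithm returns functionals, which give (i). Each restart labels a new column, so $O(mn)$ linear programs are solved, each in polynomial time [11]. □

### 3.2. A bounded number of negative components

*Proof of Theorem 1.3.* Membership in NP follows from Lemma 2.1. For hardness, we start with the usual encoding of 3-satisfiability as load balancing (compare [9]).

Take a formula with $M$ clauses, each with three distinct literals. Create

- a machine of capacity $M+\frac12$ for each literal, a machine of capacity $\frac52$ for each clause, and $q-2$ dummy machines of capacity $\frac12$;
- a job of weight $M$ for each variable, allowed on its two literals;
- a job of weight $1$ for each occurrence of a literal, allowed on that literal and on its clause.

Every job is also allowed on the dummy machines, although it does not fit there. So each job $j$ has a weight $d_j$ and a set $H_j$ of exactly $q$ machines.

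A variable job fills the literal that receives it, which we regard as false. Each clause must send a job to a literal that is not filled. Hence the jobs can be assigned within the capacities if and only if the formula is satisfiable.

Our system has one row for each job, one for each machine, and one further row $0$. Writing $\mathbf e_u$ for unit vectors, its columns are
$$\mathbf e_u\ \ (\text{all rows }u),\qquad \mathbf e_0-\mathbf e_s\ \ (\text{machines }s),\qquad -\mathbf e_j-\sum_{s\in H_j}\mathbf e_s\ \ (\text{jobs }j).$$
Let $b_j:=d_j$, let $b_s$ be the capacity of $s$, and let $b_0:=1+q\sum_jd_j$. The matrix is Leontief, $b>0$, and all numbers are polynomially bounded.

Given an assignment, subtract each row $j$ from the row of its machine. The result is pre-Leontief, has at most $q$ nonzero components per column, and has positive demands.

Conversely, let $T$ solve $\mathbf H_q$. As $A$ contains the identity matrix, each column of $T$ has at most one positive entry. As $b>0$ and $Tb\ge0$, each row of $T$ has at least one. After permuting and scaling rows, $T_{uu}=1$ and $T_{uw}=-\sigma_{uw}\le0$ for $u\ne w$. The image of $\mathbf e_0-\mathbf e_s$ is positive in row $0$, so
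$$\sigma_{us}\le\sigma_{u0}\qquad(u\ne0,s).\tag{3.1}$$

The image of the last kind of column, for job $j$, is nonnegative in one of the $q+1$ rows $u\in H_j\cup\{j\}$. For this row,
$$\sum_{w\in(H_j\cup\{j\})\setminus\{u\}}\sigma_{uw}\ge1 .$$
If $u=j$, then (3.1) gives $\sigma_{j0}\ge1/q$, and so $(Tb)_j\le d_j-b_0/q<0$. Hence $u$ is a machine $s$, and $\sigma_{sj}\ge1-(q-1)\sigma_{s0}$. Assign $j$ to $s$. The total weight $w_s$ assigned to $s$ satisfies
$$0\le(Tb)_s\le b_s-w_s\bigl(1-(q-1)\sigma_{s0}\bigr)-\sigma_{s0}b_0\le b_s-w_s .$$
So the capacities are respected. □

## 4. Projection onto a Coordinate Subspace

This section ignores $b$.

### 4.1. Stars and elimination

A *star* is a pair $(S,Z)$, where $S\subset V$ is finite with $|S|\ge2$, and $Z$ is of one of two kinds.

- The star is *free* if $Z=V$.
- It is *pinned* if $Z$ is a nonempty finite subset of the affine hull $\operatorname{aff}S$, with no point strictly between two points of $S$.

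A frame $B$ *satisfies* the star if
$$\varepsilon(S-c)\subseteq R(B)\quad\text{for some center }c\in Z\text{ and sign }\varepsilon=\pm1 .$$
The nonzero vectors $s-c$, $s\in S$, are then its *legs*.

An *instance* is a list of stars, and a *solution* is a frame satisfying all of them. The *elements* of an instance are the nonzero differences of points within a star, with parallel vectors identified. They are arcs in every solution. An instance is *indecomposable* if its elements are.

A free star $\{0,a\}$ is satisfied exactly when $a$ is an arc. We write $I_A$ for the instance formed by the free stars $\{0,a_j\}$.

Let $D(S)$ be the span of the differences in $S$. We use two observations.

**(F1)** If a satisfied star is pinned or affinely dependent, then $D(S)$ is coordinate. Indeed, in the dependent case two points lie on one closed ray from $c$. So $c\in\operatorname{aff}S$ in both cases, and the legs span $D(S)$.

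**(F2)** If $D(S)$ is an axis, then the star is satisfied.

Let $y\ne0$ be a functional. A star is *cut* if $y$ is not constant on $S$. For $p$ with $y(p)=1$, call $c$ *$p$-admissible* if all $s\in S$ with $y(s)\ne y(c)$ lie on one half-line from $c$ parallel to $p$. For a cut star, put
$$Z_S:=\{p: y(p)=1\text{ and some }c\in Z\text{ is }p\text{-admissible}\}.$$
If $Z_S\ne\emptyset$, then some $s_0\in S$ shares its $y$-value with no other point of $S$. Fix such a point and put
$$S^y:=\Bigl\{\frac{s-s_0}{y(s-s_0)}:s\in S\setminus\{s_0\}\Bigr\}.$$

The set $Z_S$ is easy to compute.

- If the star is pinned, each $c\in Z$ gives at most one $p$, which is a multiple of some $s-c$.
- If it is free and $y$ is constant on all but one point, every $p$ qualifies.
- Otherwise $p$ must be parallel to a difference in $S$.

In the first and third cases, $Z_S$ is a finite subset of $\operatorname{aff}S^y$.

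**Lemma 4.1.** *Let $B'$ be a frame of $\ker y$, and let $y(p)=1$. Then $B'\cup\{p\}$ satisfies a cut star if and only if $p\in Z_S$ and $p-S^y\subseteq R(B')$.*

*Proof.* A center is $p$-admissible, and every arc $g$ with $y(g)=1$ satisfies $p-g\in R(B')$. This proves necessity.

Conversely, let $c\in Z$ be $p$-admissible with half-line $c+\varepsilon\mathbb Q_+p$. Take $t\in S$ with $y(t)=y(c)$. By the choice of $s_0$, there is $s=c+\varepsilon\beta p\in S$ with $\beta>0$ and $s_0\in\{s,t\}$. Then
$$\frac{\varepsilon(t-c)}{\beta}=p-\frac{s-t}{y(s-t)}\in R(B').\qquad\square$$

Let $S^*$ be the union of the sets $S^y$ and $Z^*$ the intersection of the sets $Z_S$, over all cut stars. If $Z^*$ is finite, delete its points that lie strictly between two points of $S^*$, since they cannot be centers.

We say that $y$ is *rejected* if $Z^*=\emptyset$. Otherwise, *eliminating* $y$ from an instance $I$ gives the instance $I/y$ on $\ker y$. It consists of translates of the uncut stars and of $(S^*,Z^*)$, the latter being omitted if $|S^*|=1$.

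**Proposition 4.1.** *Let $I$ be indecomposable and $\dim V\geq2$. A frame of $\ker y$ extends to a solution of $I$ if and only if $y$ is not rejected and the frame solves $I/y$. The instance $I/y$ is indecomposable, and $\sum_S(|S|-1)$ does not increase.*

*Proof.* The center of an uncut star has the same $y$-value as its points, so these stars do not involve the added vector. That vector can be scaled to $p$ or $-p$, where $y(p)=1$. By Lemma 4.1, applied to $y$ and to $-y$, these two cases give the two signs for the star $(S^*,Z^*)$ with center $p$.

The elements of $I/y$ span $\ker y$. Suppose that they decompose it as $V_1\oplus V_2$. The differences in $S^*$ all lie in one summand, say $V_1$, since otherwise some triangle has a side in neither. For $s\in S^*$, the sum $(V_1+\mathbb Qs)\oplus V_2$ then decomposes $I$, a contradiction. The last claim is clear. □

**Lemma 4.2.** *Suppose that $y$ is not rejected and is nonzero on exactly two elements $e,f$. If $B$ solves $I$, then $B/e$ or $B/f$, regarded as a frame of $\ker y$, solves $I/y$.*

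*Proof.* Normalize so that $y(e)=y(f)=1$. Then $S^*=\{e,f\}$. Projection along $e$ onto $\ker y$ translates the uncut stars and sends $f$ to $f-e$. If the new star is free, Lemma 2.2 finishes the proof.

Otherwise some cut star has finite $Z_S$, and $D(S)\subseteq\operatorname{span}\{e,f\}$. If this star were free and affinely independent, it would be a pair, or a triangle with one side in $\ker y$. Then $Z_S$ would be infinite. So $D(S)$ is coordinate by (F1). It contains $e$ or $f$, say $f$. Its projection along $e$ is $\mathbb Q(f-e)$, which is therefore an axis, and (F2) applies. □

### 4.2. The projection algorithm

Let $I$ be indecomposable, and let $0\ne X\ne V$ be a subspace. Write $E_X$ for the set of elements outside $X$, and put
$$k:=\dim V/X,\qquad L:=X\cap\operatorname{span}E_X.$$
Indecomposability gives $L\ne0$. An *ear* is a minimal set $C\subseteq E_X$ with $X\cap\operatorname{span}C\ne0$. It is a circuit modulo $X$.

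Suppose that $X$ is coordinate for a solution. Modulo $X$, an ear is connected and contains a half-edge, so it is full. Therefore
$$X+\operatorname{span}C\ \text{ is coordinate for the same solution.}\tag{4.1}$$
This plays the role that nonseparating cocircuits play for graphic matroids. The next lemma describes what happens when (4.1) gives no further proper subspace.

**Lemma 4.3.** *Let $X$ be coordinate for a solution, let $Y$ be the set of vertices outside $X$, and let $k\ge2$. Assume that*

(a) *every subset of $E_X$ spanning a nonzero vector of $X$ covers $Y$;*

(b) *every vertex of $Y$ is an end of at least three elements.*

*Then $Y$ induces a connected graph, and one of the following holds.*

(i) *$L$ is an axis and $k\le3$.*

(ii) *$Y=\{u,w\}$, and $E_X$ consists of at least two links between $u$ and $w$, one link $ux$, and one link $wx'$, where $x\ne x'$ are vertices of $X$.*

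*Proof.* An ear covers $Y$, so $Y$ is connected.

Suppose first that links from $Y$ reach two vertices of $X$. Take a shortest path $x,v_1,\dots,v_j,x'$ through $Y$ between distinct vertices of $X$. By (a), $j=k$.

Minimality excludes links between nonconsecutive $v_i$, and links from $X$ to $v_i$ for $1<i<k$. Condition (a) excludes further links from $X$ to $v_1$ or $v_k$. A half-edge, or a second link $v_iv_{i+1}$, spans a nonzero vector of $X$ together with the path leading to it from either side. So (a) excludes half-edges, and excludes a second link unless $k=2$. Now (b) gives (ii).

Suppose next that only one vertex $x$ of $X$ is reached. Then $L=\mathbb Qp_x$, and $E_X$ is full. Let $\Gamma\subseteq E_X$ be a half-edge or a pair of links with the same ends. If neither exists, let $\Gamma$ be a shortest full cycle. Such a cycle has no chord, because one of the two cycles formed by a chord would be full.

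Let $x=v_0,\dots,v_t$ be a shortest path from $x$ to $\Gamma$. By (a), this path and $\Gamma$ cover $Y$. If $t\ge3$, then $v_1$ has only the neighbors $v_0$ and $v_2$. By (b), it carries a half-edge or a double link, which contradicts (a). Thus $t\le2$, and (i) holds if $\Gamma$ has at most two vertices.

Otherwise there are no half-edges or double links. By (b), each vertex of $\Gamma$ in $Y$ has a neighbor outside $\Gamma$. Hence $t\ge1$, and $v_{t-1}$ is adjacent to all of $\Gamma$. Since $\Gamma$ is full, so is some triangle formed by $v_{t-1}$ and an edge of $\Gamma$. This triangle and the path $v_0,\dots,v_{t-1}$ miss a vertex of $\Gamma$, contrary to (a). □

One configuration needs separate treatment. Suppose that $k=2$ and that $E_X=\{e_1,\dots,e_4\}$ is independent, and pairwise independent modulo $X$. Then
$$\ell_i:=X\cap\operatorname{span}(E_X\setminus\{e_i\})\qquad(i=1,\dots,4)$$
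are four distinct lines in the plane $L$. Consider the following condition on a frame of $X$.

**(G)** Two of the $\ell_i$ are axes, and the other two are spanned by arcs.

**Lemma 4.4.** *A frame satisfying (G) extends to a frame of $V$ in which all $e_i$ are arcs. Condition (G) is equivalent to a single pinned star whose points form a triangle in $L$.*

*Proof.* Say $\ell_2=\mathbb Qp_x$ and $\ell_1=\mathbb Qp_{x'}$. After scaling, $e_1=p_u-p_x$ and $e_2=p_w-p_{x'}$ for a basis $p_u,p_w$ of $\operatorname{span}\{e_3,e_4\}$. If $e_3=\alpha p_u+\beta p_w$, then $\alpha p_x+\beta p_{x'}$ spans $\ell_4$. Hence $e_3$ is an arc, and likewise $e_4$.

The four lines divide $L$ into eight sectors. Condition (G) says that the two boundary rays of some sector belong to $R(B)$. Take a triangle $S$ with sides parallel to $\ell_1,\ell_2,\ell_3$.

For each sector, one boundary line is parallel to a side of $S$. Let $c$ be the point where the line of that side meets the parallel to the other boundary line through the opposite corner. The sides of $S$ are arcs for the frame given by the sector, so $S-c$ lies on the boundary of the sector or of its negative. Let $Z$ consist of these points $c$.

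Then (G) implies that $(S,Z)$ is satisfied. The converse holds because $S-c$ has a nonzero point on both boundary rays. □

**Project**$(I,U)$

**(Output)** An instance $I_U$ on $U$, or "no".

Repeat the following while the current space $V$ differs from $U$.

**(S1)** Let $X\leftarrow U$. Take an ear $C$. If $X+\operatorname{span}C=V$, examine each proper subspace spanned by $X$, all but at most three members of $C$, and at most one other element. If one of them contains an ear, let $C$ be that ear. If now $X+\operatorname{span}C\ne V$, enlarge $X$ to this subspace and repeat with a new ear.

**(S2)** Apply the first rule below whose condition holds. Stop with "no" if none holds or the rule cannot be carried out.

**(S2.1)** If $k=1$, eliminate the functional with kernel $X$.

**(S2.2)** If a functional that is not rejected vanishes on $X$ and is nonzero on exactly two elements, eliminate it.

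**(S2.3)** If $\dim L=1$ and $k\le3$, consider all chains of subspaces from $X$ to $V$ obtained by adding one element at a time. Eliminate down a chain along which no functional is rejected.

**(S2.4)** If $k=\dim L=2$ and $|E_X|\ge5$, take $e\in E_X$ outside the span of $E_X\setminus\{e\}$. Eliminate the functional with kernel $X+\mathbb Qe$.

**(S2.5)** If $E_X$ is as in Lemma 4.4 and every star with a difference outside $X$ is a free pair, replace these stars by the star of that lemma and pass to $X$.

**Theorem 4.1.** *Let $I$ be indecomposable and $U\ne0$. If* **Project** *answers "no", then $U$ is coordinate for no solution of $I$. Otherwise $I_U$ is indecomposable, and its solutions are exactly the frames of $U$ that extend to solutions of $I$. The algorithm, and the extension of a given solution, take polynomially many arithmetic operations.*

*Proof.* It suffices to consider one round. By Proposition 4.1 and Lemma 4.4, every solution of the new instance extends to one of the old. Indecomposability after (S2.5) follows as in Proposition 4.1, because $L$ must lie in one summand of any decomposition.

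Conversely, let $U$ be coordinate for a solution $B$. We show that a rule applies and that the new instance has a solution containing $B\cap U$. By (4.1), $X$ is coordinate. This settles (S2.1). For (S2.2), use Lemma 4.2: the contracted element has an end outside $X$, so $B\cap U$ is unchanged.

Suppose that neither rule applies. No row of $B$ is rejected, and by indecomposability each row is nonzero on at least two elements. So condition (b) of Lemma 4.3 holds.

For condition (a), consider the last ear $C$. It has $k+1$ members and at most $2k+1$ ends in $Y$, with at least two at each vertex. Hence at most three of its members meet a given $v\in Y$. The subspace spanned by $X$ and the elements avoiding $v$ is proper, and is therefore one of those examined in (S1). It contains no ear, which proves (a).

In case (i) of Lemma 4.3, connectivity gives a chain of coordinate subspaces as in (S2.3), so a chain without rejection exists. Whichever chain is used, each newly created star in the resulting instance has $D(S)=L$. By (F2), $B\cap X$ is a solution.

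In case (ii) with $|E_X|\ge5$, the element $e$ of (S2.4) is the link $ux$ or $wx'$. So a row of $B$ is eliminated.

In case (ii) with $|E_X|=4$, the set $E_X$ is as in Lemma 4.4, and (G) holds with axes $\mathbb Qp_x$ and $\mathbb Qp_{x'}$. No triangle in a star has a side outside $X$, since $E_X$ is independent, and pairwise independent modulo $X$. So a star with a difference outside $X$ is collinear. As $E_X$ contains no half-edge, (F1) shows that it is a free pair. Thus (S2.5) applies.

Finally, there are at most $\dim V$ rounds. The sum $\sum_S(|S|-1)$ never increases, and a finite set $Z_S$ has at most $|Z|$ or $|S|^2$ points. □

### 4.3. Tight solutions

For an instance obtained from $I_A$ by projections, let $E^+$ consist of its elements and of all nonzero vectors $s-c$, where $(S,Z)$ is pinned, $s\in S$ and $c\in Z$.

Every member of $E^+$ is an arc in every solution. This follows by induction. After an elimination, a new member is the difference of two old arcs with $y$-value $1$. After (S2.5), it lies on some $\ell_i$.

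A solution is *tight* if, for every vertex $x$, the members of $E^+$ avoiding $x$ span $\ker y_x$. The next lemma parallels Lemma 8.1 of [10].

**Lemma 4.5.** *If a solution is not tight, one can add a nonnegative combination of rows to one row so as to obtain a solution in which a link of $E^+$ has become a half-edge, and no zero coordinate of a member of $E^+$ has become nonzero.*

*Proof.* For some $x$, deleting $x$ and its arcs from the graph $E^+$ leaves a balanced component $C$, possibly a single vertex. Let $\tau=\sum_{v\in C}\sigma_vy_v$, with $\sigma_v>0$, annihilate it.

Since $E^+$ spans the space, some link joins $x$ to $C$. On each such link, $y_x$ and $\tau$ have opposite signs. Replace $y_x$ by $y_x+\lambda\tau$, where $\lambda>0$ is the least value at which this row vanishes on one of these links.

Only a star with a leg in $C$ is affected; say its sign is $+1$. As $C$ has no half-edge, the star is free. All its legs lie in $C$ or at $x$, and $\tau$ has one value $t>0$ on those in $C$. In the new coordinates, move its center by $\lambda t$ along the axis of $x$. The legs in $C$ are unchanged. A leg of length $\alpha$ at $x$ gets length $\alpha-\lambda t$, which is nonnegative by the choice of $\lambda$. □

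## 5. Algorithms for $\mathbf H_1$

We seek a solution $B$ of the indecomposable instance $I_A$ with $b\in K(B)$.

### 5.1. Nonzero demand

**NonzeroDemand**$(A,b)$

**(Output)** A solution of $\mathbf H_1$ for $b\neq0$, or "no".

**(S1)** Let $I\leftarrow I_A$.

**(S2)** In the current space, run **FindLeontiefForm** with columns $\pm g$ $(g\in E^+)$ and right-hand side $b$. This system is feasible, as $E^+$ spans the space.

**(S3)** If a degenerate basic solution is returned, let $U$ be the span of the columns in its support. Let $I\leftarrow$ **Project**$(I,U)$ and go to (S2).

**(S4)** If functionals are returned and their frame solves $I$, extend it to a solution of $I_A$. In every other case, answer "no".

**Proposition 5.1.** **NonzeroDemand** *is correct and has at most $m$ rounds.*

*Proof.* Each $U$ is a proper subspace containing $b$, and any output is valid. Suppose that $I$ has a solution $B$ with $b\in K(B)$. By Lemma 4.5, we may take $B$ tight. By Proposition 3.1, (S2) does not answer "no".

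Suppose that a degenerate basic solution is returned. Its support is an independent set of arcs. The contribution of each connected component is nonzero, and it equals the restriction of $b$ to the vertices of that component. So this contribution is nonnegative, and no positive combination of those rows annihilates it. Thus every component is full, and $U$ is coordinate. By Theorem 4.1, the new instance has a solution whose cone contains $b$.

Suppose that functionals are returned. By Proposition 3.1, $z_u(g)>0$ implies $y_u(g)>0$ for all $g\in\pm E^+$. Hence $z_u$ vanishes on the members of $E^+$ avoiding $u$. By tightness, $z_u$ is a positive multiple of $y_u$, so (S4) succeeds. □

### 5.2. Zero demand

Now let $b=0$, and assume that $I_A$ has a solution. To *guess* means to try polynomially many possibilities. We verify every output and abandon a guess if a step fails, so only correct guesses need analysis.

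To *test* a vector $g\neq 0$ means to run **Project**$(I_A,\mathbb Qg)$. By Theorem 4.1 and (F2), this finds a solution whenever $g$ is a half-edge in some solution. We first test all columns, and may then assume that they are links.

**Lemma 5.1.** *One can compute a polynomial list of sets of columns such that, for any solution, some set $N$ in the list is connected and full, is a union of circuits, and has nullity $|N|-\operatorname{rank}N\in\{1,2\}$.*

*Proof.* Order the fundamental circuits of a basis as $D_1,D_2,\dots$ so that each shares a column with the union of its predecessors. Put $F_i:=D_1\cup\dots\cup D_i$. List every $D_i$. For all $e,f\in F_{i-1}\setminus D_i$, also list $D_i\cup\Gamma$, where $\Gamma\subseteq F_{i-1}\setminus D_i$ is any one circuit modulo $\operatorname{span}D_i$ containing $e$ and $f$, if one exists. Such a circuit is found by deletions and matroid connectivity tests.

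The last $F_i$ is full. Take the first full one. If $D_i$ is full, we are done.

Otherwise $D:=D_i$ is a balanced cycle and $F:=F_{i-1}$ is a balanced 2-connected graph. The nullities of $F$ and $F_i$ are $i-1$ and $i$, so their cyclomatic numbers are $i-1$ and $i+1$. Hence $D$ leaves $F$ exactly twice. It meets $F$ in two disjoint paths $Q,Q'$, one of which may be a single vertex.

The ratio of the coefficients $\sigma_v$ for $F$ and for $D$ is constant on $Q$ and on $Q'$. The two constants differ because $F_i$ is full. So $D$ together with any path in $F$ from $Q$ to $Q'$ is full.

The dependencies of $F_i$ are generated by those of $F$ and $D$. Therefore the circuits of $F\setminus D$ modulo $\operatorname{span}D$ are the cycles of the graph obtained from $F$ by contracting $Q$ and $Q'$. By 2-connectivity, some such cycle contains both contracted vertices. Choose distinct edges $e,f$ on it, one at each of these vertices. The set listed for $e,f$ has the required properties. □

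Guess $N$. Its graph has minimum degree at least two, and has one or two more edges than vertices. So it has between one and four *branch vertices*, of degree at least three. They divide it into at most six paths, possibly closed.

A *thread* is such a path with at least two edges. Let $N_0$ be the set of at most twelve edges at branch vertices, and let $N_1:=N\setminus N_0$.

Two members of $N$ are *in series* if every circuit of $N$ contains both or neither. Scale $N$ so that members in series have equal coefficients in every dependency. For $e,f$ in series, let $y_{ef}$ be the functional on $U:=\operatorname{span}N$ that is $1$ on $e$, is $-1$ on $f$, and vanishes on the rest of $N$.

The row between consecutive edges $e,f$ of a thread is $\pm y_{ef}$. The sign is constant along the thread, since its edges are arcs. Orient each thread so that the sign is $+$. Guess $N_0$, and the first and last edges $f_i,l_i$ of each thread $i$.

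We maintain the invariant that some solution has $U$ as a coordinate subspace and agrees with these guesses.

**Reduce**$(N)$

**(S1)** Compute $I_U\leftarrow$ **Project**$(I_A,U)$ and test every member of $E^+$. Call an element of $I_U$ a *chord* if it is parallel to no member of $N_1$.

**(S2)** If a chord lies in $\operatorname{span}N_1$, replace the members of $N_1$ in its expansion by their sum, and go to (S1).

**(S3)** If distinct $e,f\in N_1$ are in series and $y_{ef}$ vanishes on all chords, replace them by $e+f$, and go to (S1).

Suppose that all tests in (S1) fail. Then $E^+$ has no half-edge in any solution of $I_U$. Hence all stars are free and affinely independent, and every solution is tight by Lemma 4.5.

In (S2), the chord is a multiple of the sum of a subpath of a thread, so the invariant is kept with the same solution. In (S3), the cut stars are free pairs, or free triangles with a side in $\ker y_{ef}$. So $y_{ef}$ is not rejected, and Lemma 4.2 keeps the invariant. Each step decreases $|N|$.

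When **Reduce** stops, guess the rows of the branch vertices. This is possible by tightness: the kernel of each is spanned by $N_1$ and at most twelve elements. It remains to distribute $N_1$ among the threads.

A *placement* inserts some members of $N_1$, in some order, between pairs $f_i,l_i$ with which they are in series. Its *rows* are the branch rows and the $y_{ef}$ for consecutive $e,f$. It is *feasible* if the image of every star under these rows satisfies the free star condition in the standard frame.

The true placement is feasible. Removing a member adds two rows together, which preserves feasibility. The common kernel of the rows of the empty placement is $\operatorname{span}N_1$, which contains no chord.

Call $e$ *allowed* in thread $i$ if placing $e$ alone there is feasible. Write $\varphi_{ie}:=y_{f_ie}$ and $\Delta_i:=y_{f_il_i}$. If $e$ is allowed in $i$ and $g$ is a chord, then
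$$\Delta_i(g)=0\ \Longrightarrow\ \varphi_{ie}(g)=0.\tag{5.1}$$
Otherwise $g$ would have two nonzero coordinates in this thread and a third elsewhere.

For $e,f$ allowed in $i$, write $e\preceq_if$ if every chord $g$ satisfies
$$\varphi_{ie}(g)=0,\quad\text{or}\quad\varphi_{ie}(g)=\varphi_{if}(g),\quad\text{or}\quad\varphi_{if}(g)=\Delta_i(g).$$
For one chord, this is the order on values with $0$ least, $\Delta_i(g)$ greatest, and the other values incomparable. Since (S3) does not apply, $\preceq_i$ is a partial order.

An assignment of $N_1$ to the threads is *consistent* if each member is allowed in its thread and any two members of a thread are comparable.

**Lemma 5.2.** *The true assignment is consistent. Every consistent assignment, with each thread sorted by $\preceq_i$, gives the rows of a solution of $I_U$.*

*Proof.* The first claim holds because a chord has at most two nonzero coordinates.

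Take a consistent assignment. It has $\dim U$ rows. Suppose that they annihilate $z=\sum_{e\in N}\zeta_ee$. Then $\zeta$ is constant on each new thread. Define $\zeta'$ to agree with $\zeta$ on $N_0$ and to be constant on each true thread. The branch rows vanish on $N_1$, so all true rows annihilate $\sum\zeta'_ee$. Thus $\zeta'$ is a dependency, and is constant on members in series. It follows that $\zeta=\zeta'$ and $z=0$. So the rows define a frame.

Each member of $N_1$ is an arc in this frame. For a chord $g$, the values $\varphi_{ie}(g)$ along thread $i$ run monotonically from $0$ to $\Delta_i(g)$, through at most one other value.

- If no other value occurs in any thread, then $g$ has the same nonzero coordinates as in the empty placement.
- If another value occurs at $e$, then $g$ has two nonzero coordinates in this thread when $e$ is placed alone. Hence the branch rows and the other $\Delta_j$ vanish on $g$. By (5.1), these two are its only nonzero coordinates.

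So every element is an arc.

Now let $S$ be a star. If its points vary in at most two coordinates, a placement of at most one member keeps these coordinates separate. That placement is feasible, so $S$ is satisfied.

Otherwise, translate so that $S$ contains $0$ and $\alpha p_1-\beta p_2$, with $\alpha,\beta>0$. Since all differences are arcs, a point of $S$ outside this coordinate plane has the form $\alpha p_1-\gamma p_j$ or $\gamma p_j-\beta p_2$, with $\gamma>0$. The two forms cannot both occur, so by symmetry assume the first. Comparing any point of $S$ in the plane with such a point shows that $\alpha p_1-S\subseteq R(B)$. Hence $S$ is satisfied. □

**Proposition 5.2.** *For $b=0$, problem $\mathbf H_1$ is solvable with polynomially many arithmetic operations.*

*Proof.* It remains to find a consistent assignment. Suppose that distinct $e,f$ are allowed in the same three threads. For each chord $g$, one of these threads has $\Delta_i(g)=0$, so $y_{ef}(g)=0$ by (5.1). Step (S3) excludes this.

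Hence at most $\binom63$ members are allowed in three or more threads. Guess their threads. Every other member has at most two choices, and every constraint involves at most two members. This is an instance of 2-satisfiability [2]. Lemma 5.2 and Theorem 4.1 now give a solution of $I_A$. □

### 5.3. Complexity

It remains to bound the sizes of the numbers. A *run* starts from $I_A$, projects onto a given subspace $U_1$, and may continue with projections onto subspaces spanned by members of the current $E^+$. Call an object *small* if its size is bounded by a suitable fixed polynomial in the sizes of $A$ and $U_1$.

We store subspaces in echelon form and normalize functionals and directions by their first nonzero entries. We translate each star so that it contains $0$.

**Lemma 5.3.** *If a run ends in a solvable instance, all its instances are small. A solution of the last instance extends to a solution of $I_A$ with polynomial growth in size.*

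*Proof.* Extend a solution of the last instance to a solution $B$ of $I_A$. Every space of the run is coordinate for $B$. By Lemma 2.1, there is a small frame $B'$ giving the same signs to the columns and to a basis of $U_1$.

We claim that each space of the run is spanned by the same vertices in $B$ and $B'$, and that each member of $E^+$ has the same ends in both. We use induction along the run.

- Each new space is spanned by $U_1$, if that has not yet been passed, and by current or earlier members of $E^+$. This gives the first assertion.
- After an elimination, the ends of a new member are determined by the ends of the two arcs whose difference it is. After (S2.5), they are determined by Lemma 4.3(ii). This gives the second.

Thus all spaces and all eliminated functionals are small, and $B'$ restricts to a solution of every instance.

For a star, let $h(S)$ be the largest logarithmic height of a ratio of two leg lengths in $B'$. By the formula in Lemma 4.1, each leg length of $S^*$ is, up to a common factor, a ratio of two leg lengths of one cut star. Ratios from the same star share their numerator or their denominator, because they all involve $s_0$. Therefore
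$$h(S^*)\le\sum_{S\text{ cut}}h(S).$$
The same bound holds in (S2.5), where each new ratio is a product of ratios from distinct replaced pairs. So $\sum_Sh(S)$ never increases. Hence all elements have small directions, and all sets $S$ are small.

A finite set $Z$ is first computed from small data. Later it is only reduced, or mapped by projective maps with small coefficients. Its size therefore grows additively.

Finally, consider the extension of a row from $\ker y$. If $S^*$ is free and lies along an axis, choose one of its extreme points as the center. Then, in every case, the extended row is determined by vanishing on some point of $S^*$ or of the finite set $Z^*$. In (S2.5), it is determined by vanishing on two elements. So each final row solves a linear system of polynomial size. □

*Proof of Theorem 1.2.* Decompose the system as in Section 2.2. Apply Proposition 5.1 to the summands with nonzero demand and Proposition 5.2 to the others.

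In Section 5.1 there is a single run, with $U_1=\mathbb Q^m$. In Section 5.2, each $U_1$ is spanned by sums of the scaled columns, or by a vector produced in a run for such a subspace. So the bound of Lemma 5.3 is polynomial in the input size. A run that exceeds this bound cannot end in a solvable instance, and we abandon it. All remaining arithmetic and linear programming takes polynomial time. □

## 6. Conclusion

We classified the recognition of hidden pre-Leontief systems with nonnegative demands for every finite bound on the number of negative components per column. The problem is polynomial for one negative component and strongly NP-complete for every larger bound. With no bound, hidden Leontief systems with positive demands have a combinatorial characterization and can be found in polynomial time, whether or not they are bounded.

Two questions remain. First, Proposition 3.1 solves $\mathbf H_\infty$ for feasible nondegenerate systems, but we do not know its complexity in general. Second, the guesses in Section 5.2 give a polynomial of high degree. They are needed only for direct summands with zero demand, and a faster method for that case would be useful.
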